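# When a New Collaborator Hurts: An Asymptotically Sharp Threshold for Collaboration in Strategic Classification

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In the collaboration mechanism of Jin, Huang, and Liu, agents facing a classifier form up to D links each, all of strength α < 1/D. The argument that agents use their links rests on a monotonicity theorem: if α < 1/(D+1) and endowments are small, a new link lowers the equilibrium effort of both endpoints. We determine how far this theorem can be improved. It fails on part of the range α < 1/D for every D ≥ 3, and the critical strength satisfies 1/α\* = D + 1 − √(8/D) + 5/D + O(D^(−3/2)). Thus the constant 1 in the original condition is the best possible. We work with a fixed set of participants, each of whom finds it worthwhile to pass the classifier, and our positive result covers all endowments up to the passing level. Below the critical strength we characterize the equilibrium graphs. For D ≥ 17 and D < 1/α ≤ D + 1 − √(8/D), we construct endowments for which a D-regular graph is not an equilibrium, while a graph that leaves an available link unused is. Finally, for large D and α close to 1/D, a single new link can almost double an endpoint's post-response attribute, and the factor 2 is optimal.**

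## I. INTRODUCTION

Strategic classification studies agents who change their features in response to a published decision rule [2]. A central design goal is to make them improve their true attributes rather than game the rule [3]. Jin, Huang, and Liu [1] pursue this goal with a collaboration mechanism. Each participant may link with at most $D$ others, and its observable feature is its own attribute plus $\alpha$ times the sum of its collaborators' attributes. Their standing assumption is $\alpha D<1$.

Links are voluntary, so the designer needs to know that agents want them. With small endowments and a unit passing level, the equilibrium attributes on a graph with adjacency matrix $A$ are $(I+\alpha A)^{-1}\mathbf 1$. This is a Katz score with negative attenuation. It is shown in [1, Thm. 3.4] that a new edge lowers the score of both endpoints if $\alpha<1/(D+1)$. The authors point out the gap between this condition and $\alpha<1/D$. We show that almost all of this gap is unavoidable when $D$ is large.

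Prior work on score monotonicity concerns mostly positive attenuation. There, Katz's index is score monotone on undirected graphs [5], and recent comparison theorems cover general spectral centralities built from nonnegative matrices [6]. Those arguments use walks of nonnegative weight, whereas here the signs alternate. The effort game is a game of strategic substitutes of the kind studied in [4], where links are shown to reduce aggregate play among identical agents. That does not decide what happens to a given endpoint.

The vector $\mathbf 1-(I+\alpha A)^{-1}\mathbf 1$ is also the unnormalized Bonacich centrality with negative parameter [7], or DomiRank [8], [9], so our score results apply to these measures too. The vector $(I+\alpha A)^{-1}\mathbf 1$ is known to stay positive for all $\alpha<1/D$, and the star shows that this is sharp [10]. To our knowledge, $\alpha<1/(D+1)$ was the best degree condition for its monotonicity, and no counterexample with $\alpha<1/D$ was known.

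We obtain three groups of results, all under Assumptions 1–2 below.

1) We locate the monotonicity threshold, in terms of $1/\alpha$, to within $O(D^{-3/2})$ (Sec. III-A). The counterexamples are complete bipartite graphs with zero endowments. The matching positive result enlarges the range in [1] for every $D\ge2$ and removes the small-endowment condition.
2) We bound the harm a link can do when only $\alpha D<1$ is assumed. An endpoint's attribute grows by a factor less than 2, and this factor is approached for large $D$ (Sec. III-B).
3) We characterize the equilibrium graphs in the range of the positive result. For $D\ge17$, both directions of the characterization fail, for suitable endowments, once $1/\alpha$ is smaller by $O(1/D)$ (Sec. III-C).

## II. PROBLEM FORMULATION

### A. Equilibrium Actions on a Given Graph

We use the in-mechanism game of [1] with a fixed finite set $V$ of participants and the passing level normalized to 1. Let $D\ge2$. All graphs are simple and have maximum degree at most $D$.

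Agent $v$ has an **endowment** $x_v$, chooses an **effort** $a_v\ge0$, and obtains the **post-response attribute** $y_v=x_v+a_v$. Its utility on a graph $G$ is
$$\mathbf 1_{\{y_v+\alpha\sum_{u\sim v}y_u\ge1\}}-\gamma_va_v .$$

*Assumption 1:* $0<\alpha<1/D$. We write
$$\lambda:=1/\alpha=D+c$$
and call $c>0$ the **slack** of the mechanism.

*Assumption 2:* $x_v\in[0,1]$ and $\gamma_v\in(0,1)$ for all $v$.

The bound on $\gamma_v$ makes passing worthwhile. Best responses are therefore as in [1, Eq. (14)]:
$$y_v=\max\{x_v,b_v\},\qquad b_v:=1-\alpha\sum_{u\sim v}y_u. \tag{1}$$
This map is a contraction in the maximum norm and preserves $[0,1]^V$. Hence the Nash equilibrium $\mathbf y(G)$ is unique and satisfies
$$0<1-\alpha D\le b_v\le y_v\le1. \tag{2}$$
Agent $v$ strictly prefers $G'$ to $G$ exactly when $y_v(G')<y_v(G)$. If all $x_v\le1-\alpha D$, which is the small-endowment condition of [1], then $\mathbf y(G)=(I+\alpha A_G)^{-1}\mathbf 1$.

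### B. Link Formation

Throughout, $\tilde G$ is obtained from $G$ by adding an edge $ij$, and
$$\mathbf r:=\mathbf y(G),\qquad \mathbf s:=\mathbf y(\tilde G).$$

*Definition 1:* The mechanism $(\alpha,D)$ is **link monotone** if, for all such graphs and all endowments in $[0,1]$, we have $s_i\le r_i$, with strict inequality whenever $r_i>x_i$. It is **score monotone** if this holds for zero endowments.

The definition applies to both endpoints by symmetry. In these terms, [1, Thm. 3.4] says that $c>1$ implies score monotonicity.

*Definition 2 ([1]):* A graph, with its equilibrium actions, is a **Nash equilibrium satisfying mutual agreement (NEMA)** if no agent strictly gains by deleting one of its links, and no two nonadjacent agents of degree less than $D$ both strictly gain by linking. A graph achieves **maximum collaboration** if its agents of degree less than $D$ are pairwise adjacent.

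NEMA is a variant of pairwise stability [11]. For maximum collaboration we follow the verbal definition in [1]. As in [1, Sec. III-D], we do not impose the tie-breaking rule [1, Assumption 5].

## III. MONOTONICITY AND EQUILIBRIUM ANALYSIS

Assumptions 1–2 are in force unless stated otherwise. All proofs are in the Appendix.

### A. The Monotonicity Threshold

*Theorem 3.1:* The mechanism is link monotone if $c\ge1/2$ and
$$c+\alpha+\sqrt{\frac{4c(1+c)}{D-1}}>1. \tag{3}$$

For $D\ge17$, condition (3) implies $c>1/2$. For $D\le16$, the condition $c\ge1/2$ implies (3). In both cases the theorem covers an interval of slacks below 1.

*Theorem 3.2:* The mechanism is not score monotone if
$$c+\alpha+\sqrt{\frac{4c(1+c)}{D-1}+\alpha^2}<1. \tag{4}$$
More precisely, let $m$ be an integer nearest to $(\lambda(1+c)+1)/2$. Then $2\le m\le D$. If $\tilde G=K_{D,m}$, endowments are zero, and $ij$ is any edge with $i$ on the side of size $D$, then $s_i>r_i$.

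For every $D\ge3$, condition (4) holds for all small $c>0$. The left sides of (3) and (4) differ only in the term $\alpha^2$, and both increase with $c$. For $D\ge3$, let $c_+$ and $c_-$ be the respective slacks at which they equal 1.

*Corollary 3.3:* Let $\alpha^*(D)$ be the largest number in $(0,1/D]$ such that the mechanism is score monotone for all $\alpha<\alpha^*(D)$. For $D\ge17$ we have $D+c_-\le1/\alpha^*(D)\le D+c_+$, and
$$\frac1{\alpha^*(D)}=D+1-\sqrt{\frac8D}+\frac5D+O(D^{-3/2}). \tag{5}$$
The same statements hold for link monotonicity.

In particular, no condition $\alpha<1/(D+c_0)$ with a fixed $c_0<1$ suffices for all $D$. For $D=100$ the bounds give $100.7578<1/\alpha^*<100.7581$.

The counterexample reflects free riding. Agents on the smaller side of $K_{D,m}$ have more collaborators and exert little effort, so $j$ contributes little to $i$ directly. The link lets $j$ work even less, and its other collaborators compensate. Their extra effort allows the other collaborators of $i$ to work less, and $i$ must cover the shortfall.

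*Example 1:* Let $D=3$, $\alpha=10/31$ and $\tilde G=K_{3,2}$, with zero endowments. An agent on the larger side exerts effort $0.9446$, to four decimals. After deleting one of its two links, it exerts about $0.936$.

### B. The Size of the Harm

*Proposition 3.4:*

1) If $s_i>r_i$, then
$$s_i-r_i<\frac{s_i-s_j}{2(1+c)}. \tag{6}$$
In particular, only an endpoint with $s_i>s_j$ can be harmed, and $s_i<2r_i$ always holds.
2) For every $D\ge3$ there are a graph $\tilde G$ and an edge $ij$ such that, with zero endowments and all $\alpha$ sufficiently close to $1/D$,
$$s_i>1-1/D,\qquad r_i<1/2+\sqrt{2/D}.$$

The direct contribution of a link to an agent's feature is positive and less than $1/D$. Nevertheless, the link can raise that agent's equilibrium effort from about half of the passing level to almost all of it.

### C. Equilibrium Graphs

Call an agent **open** in $G$ if it has degree less than $D$ and exerts positive effort.

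*Theorem 3.5:*

1) Suppose $c\ge1/2$ and (3) holds. A graph is an NEMA if and only if its open agents are pairwise adjacent. In particular, every graph achieving maximum collaboration is an NEMA. If all $x_v\le1-\alpha D$, there are no others.
2) Suppose $D\ge17$ and $0<c\le1-\sqrt{8/D}$. There are endowments in $[0,1)$ for $2D$ agents and an edge $ij$ of $K_{D,D}$ such that $K_{D,D}$ is not an NEMA, while $K_{D,D}-ij$ is an NEMA in which both $i$ and $j$ are open.

Under their tie-breaking rule, the authors of [1] show that every $D$-regular graph supports an equilibrium [1, Thm. 3.2]. Part 1 shows that, in its range, the stability of regular graphs among given participants needs no such rule. Part 2 shows that this range of $1/\alpha$ is optimal up to $O(1/D)$. Beyond it, maximum collaboration is in general neither necessary nor sufficient for equilibrium.

### D. Scope of the Results

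Some upper bound on endowments is needed in Theorem 3.1, however small $\alpha$ is.

*Example 2:* Let $D\ge3$. Let $\tilde G$ be the cycle $i,j,v,u$ with a leaf $w$ attached to $j$, and give every agent except $w$ zero endowment. Let $(s_v,s_u,s_i)$ be the equilibrium of the path $v,u,i$ alone, and set $x_w=\lambda-s_v-s_i>1$. These values, with $s_j=0$ and $s_w=x_w$, solve (1) on $\tilde G$. On $G$ we must have $r_j>0$, since $r_j=0$ would give $b_j=\alpha s_i>0$. The linear equations at $v,u,i$ then give
$$s_i-r_i=\frac{\alpha^3r_j}{1-2\alpha^2}>0.$$

We do not determine the exact threshold within $[c_-,c_+]$, and for $D\le16$ our positive result stops at $c=1/2$. Theorem 3.5(2) uses unequal endowments. We do not know whether an NEMA can violate maximum collaboration when all endowments are zero.

## APPENDIX

We write $n:=D-1$. Inequalities between vectors or matrices are entrywise.

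### A. Comparing Two Equilibria

Let $b^r_v$ and $b^s_v$ be the values of $b_v$ in the equilibria on $G$ and $\tilde G$. We replace the maximum in (1) by a secant, a standard device for linear complementarity problems (see, e.g., [12]).

*Lemma A.1:* There are $\theta_v\in[0,1]$ such that, for every $v$,
$$r_v-s_v=\theta_v(b^r_v-b^s_v),\qquad 1-s_v\ge\theta_v(1-b^s_v). \tag{7}$$

*Proof:* If $r_v=s_v$, take $\theta_v=0$. Otherwise let $\theta_v$ be the slope of the secant of the convex function $b\mapsto\max\{x_v,b\}$ through $b^r_v$ and $b^s_v$. Both points are at most 1. By convexity, the value $s_v+\theta_v(1-b^s_v)$ of the secant at 1 is at most $\max\{x_v,1\}=1$. ∎

Put $\boldsymbol\delta=\mathbf r-\mathbf s$. With adjacency taken in $G$, the first identity in (7) reads
$$\lambda\delta_v=\theta_v\Big(s_j\mathbf 1_{\{v=i\}}+s_i\mathbf 1_{\{v=j\}}-\sum_{u\sim v}\delta_u\Big). \tag{8}$$
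This is the counterpart, for our game, of the increment identity for Katz's index [6, Lemma 5.1].

### B. Proof of Theorem 3.1

Suppose $c\ge1/2$ and link monotonicity fails at $i$. Then $s_i\ge r_i$ and $s_i>x_i$, so
$$s_i=b_i^s\ge b_i^r. \tag{9}$$
We show that (3) fails.

Let $N$ be the neighborhood of $i$ in $\tilde G$, and let $U=N\setminus\{j\}$. In this subsection, vectors and matrices are restricted to $V\setminus\{i\}$. Let $B$ be the adjacency matrix of $G-i$, let $\Theta=\operatorname{diag}(\theta_v)$, and define
$$T=\alpha^2B\Theta B,\qquad E=(I-T)^{-1}=\sum_{k\ge0}T^k,\qquad\Gamma=E-I.$$
The matrix $T$ is nonnegative, symmetric and positive semidefinite, with row sums less than 1. Hence $E$ is nonnegative and positive definite. Set
$$X=\Gamma_{jj},\quad Y=\sum_{u\in N}\Gamma_{ju},\quad W=\sum_{u\notin N}\Gamma_{ju},\quad Z=\mathbf 1_N^\top E\mathbf 1_N .$$
Finally, let $\phi=1-s_i$. By (9) and (2), $\phi=\alpha\sum_{u\in N}s_u\in(0,1)$.

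*Step 1: an upper bound on $s_j$.* The matrix
$$M=(I+\alpha\Theta B)^{-1}\Theta=\sum_{k\ge0}(-\alpha\Theta B)^k\Theta$$
is symmetric. Equation (8) gives $\boldsymbol\delta=\alpha M(s_i\mathbf e_j-\delta_i\mathbf 1_U)$.

Let $\mathbf h=\alpha M\mathbf 1_U$. Since $\mathbf h=\alpha\Theta(\mathbf 1_U-B\mathbf h)$, we have $\|\mathbf h\|_\infty\le\alpha D\max\{1,\|\mathbf h\|_\infty\}$. Therefore $\|\mathbf h\|_\infty<1$.

Put $\Delta=b_i^r-b_i^s=\alpha(s_j-\mathbf 1_U^\top\boldsymbol\delta)$. Using $\delta_i=\theta_i\Delta$ and the symmetry of $M$, we obtain
$$\Delta\,(1-\alpha\theta_i\mathbf 1_U^\top\mathbf h)=\alpha(s_j-s_ih_j).$$
The bracket on the left is positive and $\Delta\le0$, so $s_j\le s_ih_j$. Dropping the odd terms of the series for $M$ gives $M\le\sum_k(\Theta T)^k\Theta\le E$. Since $j\notin U$, it follows that
$$s_j\le\alpha(1-\phi)(Y-X). \tag{10}$$

*Step 2: a lower bound on $\mathbf s$.* For $u\ne i$, with adjacency taken in $\tilde G$,
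$$s_u\ge b_u^s\ge\alpha c+\alpha\sum_{v\sim u}(1-s_v).$$
By (7), $1-s_v\ge\alpha(\Theta B\mathbf s)_v$ for $v\ne i$. Thus $\mathbf s\ge\alpha(c\mathbf 1+\phi\mathbf 1_N)+T\mathbf s$, and hence
$$\mathbf s\ge\alpha E(c\mathbf 1+\phi\mathbf 1_N).$$
Comparing coordinate $j$ with (10), and separately summing over $N$, gives
$$(c+\phi)(1+Y)+cW\le(1-\phi)(Y-X), \tag{11}$$
$$\phi\ge\alpha^2(c+\phi)Z. \tag{12}$$

*Step 3: Cauchy–Schwarz.* Introduce
$$\sigma=\frac{\phi}{c+\phi},\qquad z=n\sigma,\qquad\beta=\alpha^2n,\qquad t=T_{jj}.$$
Then (12) says $Z\le z/\beta$. Agent $j$ has at most $n$ neighbors in $G$, so $T_{uj}\le t\le\beta$ for every $u$. Since $\Gamma-T=TET=\Gamma T$,
$$X-t=(T\mathbf e_j)^\top E(T\mathbf e_j)=\sum_u\Gamma_{ju}T_{uj}\le t(Y+W).$$
Also $Y=\mathbf 1_N^\top E(T\mathbf e_j)$. The Cauchy–Schwarz inequality for $E$ gives $Y^2\le Z(X-t)$. Altogether,
$$\beta Y^2/z\le X-t\le t(Y+W),\qquad t\le\beta. \tag{13}$$

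*Step 4: reduction to one variable.* Let
$$\omega=\frac{1-\phi}{c+\phi}=\frac{1-\sigma}{c}-\sigma.$$
Since $c\ge1/2$, we have $0<\omega\le2-3\sigma$. Dividing (11) by $c+\phi$ gives
$$1+(1-\sigma)W+\omega X\le(\omega-1)Y. \tag{14}$$
In particular, $\omega>1$ and $Y>1$.

By (13), $Y^2\le z(Y+W)$, which implies $Y\le z+W$. Insert this in (14) and use $\omega-1\le1-\sigma$. We get $1\le(\omega-1)z\le z$. Hence $\sigma\ge1/n\ge\beta$, and so
$$1-\sigma-\omega\beta\ge1-3\sigma\ge\omega-1. \tag{15}$$

Let $Y_0=\min\{Y,z\}$, so that $Y\le Y_0+W$. From (13) and $Y/(Y+W)\ge1-W$,
$$X\ge\frac{\beta Y^2}{z}+\frac{\beta Y}{z}\cdot\frac{Y}{Y+W}\ge\frac{\beta Y_0(1+Y_0)}z-\beta W .$$
Substitute these two bounds in (14). By (15), the terms in $W$ can be dropped, leaving
$$\frac1{Y_0}+\frac{\omega\beta(1+Y_0)}z\le\omega-1 .$$
The left side decreases in $Y_0$ on $(0,z]$, because $\omega\beta z\le\omega\sigma\le(2-3\sigma)\sigma<1$. The inequality therefore also holds with $z$ in place of $Y_0$. Writing $S=1+z$, this is
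$$1\le\omega(1-\beta-1/S). \tag{16}$$

*Step 5: optimization.* By its definition, $\omega=(\lambda-(1+c)S)/(cn)$. Thus (16) and the AM–GM inequality give
$$\begin{aligned}cn&\le\lambda(1-\beta)+(1+c)-\frac\lambda S-(1+c)(1-\beta)S\\&\le\Big(\sqrt{\lambda(1-\beta)}-\sqrt{1+c}\Big)^2 .\end{aligned}$$
Here $\lambda(1-\beta)=1+c+(1-\alpha)n>1+c$. Hence
$$\sqrt{cn}+\sqrt{1+c}\le\sqrt{1+c+(1-\alpha)n}.$$
Squaring and simplifying yields $c+\alpha+2\sqrt{c(1+c)/n}\le1$, which is the negation of (3). ∎

### C. A Bipartite Family

Both Theorem 3.2 and Theorem 3.5(2) use the following family. As in the counterexamples of [5], symmetry reduces the equations to a fixed number of unknowns.

Take $K_{D,m}$ with $2\le m\le D$ and sides $P$ and $J$, where $|P|=D$ and $|J|=m$. Split $P=P_0\cup F$, with $|F|=k$ and $|P_0|=q=D-k\ge2$. Agents in $F$ have endowment $x\in[0,1]$, and all others have endowment zero. Delete a set $R$ of at most two edges between $P_0$ and $J$.

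The **frozen profile** is the unique solution of $y_v=x$ on $F$ and $y_v=b_v$ elsewhere. It is continuous in $x$, and its entries outside $F$ lie in $(0,1]$. Write $\Sigma=\sum_{u\in J}y_u<\lambda$. The frozen profile is the equilibrium if $F=\emptyset$ or $x\ge1-\alpha\Sigma$.

Put
$$g=c+k(1-x),\qquad\kappa=\lambda^2-mq>0,\qquad\Sigma_0=\lambda mg/\kappa.$$
For $v\in P_0$, the defining equation is
$$\lambda y_v=\lambda-\Sigma+\sum_{u:\,vu\in R}y_u.$$
Substituting the sum of these equations into the equation at $u\in J$ gives
$$\lambda^2y_u=\lambda g+q\Sigma-\sum_{v'u'\in R}y_{u'}+\lambda\sum_{v:\,vu\in R}y_v .$$
If $R=\emptyset$, then $\Sigma=\Sigma_0$, and every agent in $P_0$ has value $\mu_0=1-\alpha\Sigma_0$.

Suppose $R\ne\emptyset$. By symmetry, all edges of $R$ have the same value $\mu$ at their end in $P_0$ and the same value $\nu$ at their end in $J$. Let $d$ and $d'$ be the numbers of edges of $R$ at these two ends. The equations above give
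$$\kappa(\Sigma-\Sigma_0)=|R|(\lambda\mu-m\nu), \tag{17}$$
$$\lambda\mu=\lambda-\Sigma+d\nu, \tag{18}$$
$$(\lambda^2+|R|-dd')\nu=\lambda(g+d')+(q-d')\Sigma. \tag{19}$$
Note that $|R|-dd'\in\{0,1\}$. We use the subscript 1 for $R=\{ij\}$, where $i\in P_0$ and $j\in J$.

*Lemma A.2:* The difference $\mu_0-\mu_1$ has the sign of
$$H=(m-1)(q-1)(\kappa-mg)-g\lambda^2(\kappa+m).$$

*Proof:* Let $\varepsilon=\lambda(\mu_0-\mu_1)$. By (18), $\Sigma_1=\Sigma_0+\nu_1+\varepsilon$. Equations (17) and (19) become
$$(\kappa+m)\nu_1+(\kappa+1)\varepsilon=\lambda-\Sigma_0,$$
$$(\lambda^2-q+1)\nu_1-(q-1)\varepsilon=\lambda(g+1)+(q-1)\Sigma_0 .$$
Eliminating $\nu_1$ and substituting for $\Sigma_0$ gives
$$\big[(\kappa+1)(\lambda^2-q+1)+(\kappa+m)(q-1)\big]\varepsilon=\lambda H/\kappa.$$
The bracket is positive. ∎

### D. Proofs of Theorem 3.2 and Corollary 3.3

Let $m_0=(\lambda(1+c)+1)/2$. Condition (4) implies $1-c>2\alpha$. Hence $3/2<m_0<\lambda-1/2<D+1/2$, and a nearest integer $m$ lies in $[2,D]$.

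Take $F=\emptyset$, so that $q=D$ and $g=c$. Then
$$\begin{aligned}\frac H{\lambda n}&=(m-1)(\lambda-m)-\frac{c\lambda(\lambda^2-mn)}n\\&=\frac{\lambda^2}4\Big[(1-c-\alpha)^2-\frac{4c(1+c)}n\Big]-(m-m_0)^2 .\end{aligned}$$
By (4), the first term on the last line exceeds $1/4$, while $(m-m_0)^2\le1/4$. Lemma A.2 gives $s_i=\mu_0>\mu_1=r_i$. This proves Theorem 3.2.

For the corollary, the left sides of (3) and (4) have derivative at least $1-2\alpha^2>0$ in $c$. For $D\ge17$, the left side of (3) at $c=1/2$ is at most $1/2+2/35+\sqrt3/4<1$, so $c_+>1/2$. Thus link monotonicity holds for $c>c_+$, and score monotonicity fails for $0<c<c_-$.

For either root, $\epsilon=1-c_\pm$ is $O(D^{-1/2})$, and its defining equation gives
$$\epsilon=\frac1D+\sqrt{\frac8D}\Big(1-\frac{3\epsilon}4\Big)+O(D^{-3/2}).$$
Therefore $\epsilon=\sqrt{8/D}-5/D+O(D^{-3/2})$, which is (5). ∎

### E. Proof of Proposition 3.4

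*Part 1.* Suppose $\delta_i<0$. Then (8) gives, for every $v$,
$$\lambda|\delta_v|\le\sum_{u\sim v}|\delta_u|+s_i\mathbf 1_{\{v=j\}}-s_j\mathbf 1_{\{v=i\}} .$$
For $v\ne j$ this implies $|\delta_v|<\|\boldsymbol\delta\|_\infty$, so $|\delta_j|>|\delta_i|$. Summing over $v$ gives
$$\sum_v(\lambda-\deg_Gv)|\delta_v|\le s_i-s_j.$$
All coefficients are positive, and those of $i$ and $j$ are at least $1+c$. This proves (6).

*Part 2.* Take copies of $K_{D,D}$ with sides $P^\ell,J^\ell$ for $\ell=-D,\dots,D$. In each copy, delete one edge $v_\ell u_\ell$, with $v_\ell\in P^\ell$ and $u_\ell\in J^\ell$. Add the edges $u_\ell v_{\ell+1}$ for $\ell<D$, and attach a new leaf $w$ to $u_D$. Call this graph $\tilde G$.

Its sides are $P=\{w\}\cup\bigcup_\ell P^\ell$ and $J=\bigcup_\ell J^\ell$. All degrees equal $D$, except those of $v_{-D}$ and $w$. Choose $i\in P^0\setminus\{v_0\}$ and $j\in J^0\setminus\{u_0\}$, and let $G=\tilde G-ij$.

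Both graphs are connected and not regular, so their spectral radii are less than $D$. The score vectors therefore extend continuously to $\alpha=1/D$. It suffices to prove the two strict inequalities there.

At $\alpha=1/D$, direct substitution gives $\mathbf s=\mathbf 1_P$, so $s_i=1$. Define $f=r$ on $J$ and $f=1-r$ on $P$. Then $0\le f\le1$ and $(DI-A_G)\mathbf f=\mathbf e_j$. As in the Dirichlet principle for electrical networks [13], $\mathbf f$ minimizes
$$\begin{aligned}\mathcal Q(\mathbf f)&=\mathbf f^\top(DI-A_G)\mathbf f-2f_j+1\\&=\sum_{uv\in G}(f_u-f_v)^2+f_i^2+(1-f_j)^2+f_{v_{-D}}^2+(D-1)f_w^2 .\end{aligned}$$
The test vector equal to $(1-|\ell|/D)/2$ on copy $\ell$, and to 0 at $w$, shows that $\mathcal Q(\mathbf f)\le1/2+1/(2D)$.

Copy 0 contains $D-2$ edge-disjoint paths of length 3 from $i$ to $j$ in $G$. By Cauchy–Schwarz,
$$\begin{aligned}\mathcal Q(\mathbf f)&\ge f_i^2+(1-f_j)^2+\tfrac{D-2}3(f_j-f_i)^2\\&\ge f_i^2+\tfrac{D-2}{D+1}(1-f_i)^2\\&\ge\tfrac12+2\big(f_i-\tfrac12\big)^2-\tfrac3{D+1}.\end{aligned}$$
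Hence $(f_i-1/2)^2<2/D$, and $r_i=1-f_i<1/2+\sqrt{2/D}$. ∎

### F. Proof of Theorem 3.5

*Part 1.* By Theorem 3.1, deleting a link never strictly benefits an endpoint. Adding an allowed link strictly benefits an endpoint exactly when that endpoint currently exerts positive effort. This gives the characterization. If all $x_v\le1-\alpha D$, every agent of degree less than $D$ has $b_v\ge1-\alpha(D-1)>x_v$ and is therefore open.

*Part 2.* We use the family of Appendix C with $m=D$. We first choose $x$ so that $i$ is indifferent to the link $ij$, and then perturb it. Write $G_1=K_{D,D}-ij$.

*Step 1: parameters.* Choose an integer $k$ such that $\zeta=k+2+2c$ is within $1/2$ of $\sqrt{2D}$. The hypotheses give
$$k\ge\sqrt{2D}+8/\sqrt{2D}-9/2>2.$$
So $k\ge3$. Also $k<\sqrt{2D}$, so $q=D-k\ge3$.

Put $\rho=D/(\kappa+D)$ and $p=\alpha^2(D-1)(q-1)<1$. Then $H$ has the sign of $g^*-g$, where
$$g^*=\frac{p(1-\rho)}{1+\rho p}<1 .$$
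Since $\kappa=D(k+2c)+c^2$, we have $\rho\le1/(\zeta-1)$. Moreover,
$$p=\big(1-\alpha(1+c)\big)\big(1-\alpha(k+1+c)\big)\ge1-\zeta/D.$$
Consequently,
$$g^*\ge\Big(1-\frac\zeta D\Big)\Big(1-\frac2\zeta\Big)=1-\sqrt{\frac8D}+\frac2D-\frac{(\zeta-\sqrt{2D})^2}{\zeta D}>c .$$
Let $x^*=1-(g^*-c)/k\in(0,1)$. For $x\in[x^*,1)$ we have $c<g\le g^*<1$.

*Step 2: for these $x$ and $|R|\le2$, the frozen profile is the equilibrium.* First, $\alpha\Sigma_0=Dg/\kappa\le1/k\le1/3$.

Suppose $\Sigma<\Sigma_0$, so that $R\neq\emptyset$. Then (18) gives $\mu>2/3$, and (19) gives $\nu\le3\alpha+1/3<2/3$. This contradicts (17). Hence
$$\alpha\Sigma\ge\alpha\Sigma_0=\frac g{k+2c+c^2/D}\ge\frac{g-c}k=1-x .$$
The second inequality holds because $(g-c)(2+c/D)<3\le k$.

*Step 3: at $x=x^*$, every attribute in $P$ exceeds every attribute in $J$ on $G_1$.* Here $\mu_1=\mu_0$ by Lemma A.2. Equations (17) and (18) then give
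$$\Sigma_1-\Sigma_0=\nu_1=(\lambda\mu_1-D\nu_1)/\kappa. \tag{20}$$
In particular, $\Sigma_1\le\lambda/3+1$. Every attribute in $P$ is at least $1-\alpha\Sigma_1\ge2/3-\alpha$. The largest attribute in $J$ is $\nu_1$, and (19) gives $\nu_1\le1/3+3\alpha$. The claim follows from $\alpha<1/17$.

*Step 4: at $x=x^*$, an agent $v\in P_0$ strictly loses by deleting any link $vu$ of $G_1$.* Use the subscript 2 for $R=\{ij,vu\}$. Suppose, to the contrary, that $\mu_2\le y_v(G_1)$.

If $v\ne i$, then $y_v(G_1)=1-\alpha\Sigma_1<\mu_1$, and (18) gives $\Sigma_2-\nu_2\ge\Sigma_1$. If $v=i$, then (18) gives $\Sigma_2-2\nu_2\ge\Sigma_1-\nu_1$. In both cases, by (20),
$$\mu_2\le\mu_1,\qquad\Sigma_2-\Sigma_0\ge\nu_2+\min\{\nu_1,\nu_2\}. \tag{21}$$

Since $\Sigma_2<\lambda$, equation (19) gives $(\lambda^2+1)\nu_2\ge\lambda(g+1)+(q-1)\Sigma_2$. Subtracting (19) for $G_1$ yields
$$\lambda^2(\nu_2-\nu_1)+\nu_2\ge(q-1)(\Sigma_2-\Sigma_1).$$
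If $\nu_2\le\nu_1$, then (20) and (21) give $\Sigma_2-\Sigma_1\ge2\nu_2-\nu_1$. It would follow that
$$(\lambda^2-q+1)(\nu_2-\nu_1)\ge(q-2)\nu_2>0,$$
which is impossible. Thus $\nu_2>\nu_1$, and (21) gives $\Sigma_2-\Sigma_0>2\nu_1$. But (17), (20) and $\mu_2\le\mu_1$ give
$$\Sigma_2-\Sigma_0=\frac{2(\lambda\mu_2-D\nu_2)}\kappa<\frac{2(\lambda\mu_1-D\nu_1)}\kappa=2\nu_1,$$
a contradiction.

*Step 5: perturbation.* Take $x\in(x^*,1)$ so close to $x^*$ that the finitely many strict inequalities of Steps 3 and 4 persist. Now $g<g^*$, so $i$ strictly prefers $G_1$ to $K_{D,D}$. Hence $K_{D,D}$ is not an NEMA.

In $G_1$, the only allowed addition is $ij$, which $i$ refuses. No agent strictly gains from a deletion:

- agents in $P_0$ lose, by Step 4;
- agents in $J$ cannot gain, by Step 3 and Proposition 3.4(1);
- agents in $F$ already exert zero effort.

So $G_1$ is an NEMA. Agents $i$ and $j$ have degree $D-1$ and zero endowment, so they are open by (2). ∎
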